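\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\thesection}{\Roman{section}}

\title{A short proof of the double descent bound\\ for correlated features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of least squares rises towards the interpolation threshold and can
fall again beyond it. For sub-Gaussian features with dependent coordinates, Meyer,
Yilmaz, Lucchi, Tacchino and Scala bounded this second descent in terms of the
condition number of the feature covariance, using a theorem on the smallest singular
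value of a random matrix. We prove their bound from first principles in two steps.
The cost of fitting the noise in one label is controlled by the distance from that
sample to the span of the others, and one Gaussian integral controls this distance.
The bound becomes explicit: for aspect ratio $\gamma$ and sub-Gaussian norm $K$, the
factor $(\sqrt\gamma-C_K)^{-2}$ is replaced by $(\gamma-K^2)^{-1}$. We also give
short direct proofs of the under-parametrized risk formula and of the covariance
estimates that carry these results over to quantum extreme learning machines.
\end{abstract}

\section{Introduction}

A linear model with $d$ features can fit $n$ noisy labels exactly once $d\ge n$. Its
test error typically peaks near $d=n$ and then decreases, a pattern called
\emph{double descent}~\cite{Belkin}. The limiting curve is known when the whitened
features have independent coordinates~\cite{Hastie}. Features computed from a common
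input, such as the readouts of a quantum circuit, seldom have this property.

Meyer et al.~\cite{Meyer} treat dependent coordinates in the limit $d/n\to\gamma$.
Their main theorem (Equation~(3) there, Theorem~2 of the first version) bounds the
over-parametrized risk by
\begin{equation}\label{eq:source}
 \sigma^2+\mathcal O\Big(\|\Sigma\|\,\|w_*\|^2
 +\frac{\sigma^2\kappa(\Sigma)}{(\sqrt\gamma-C_K)^2}\Big)
\end{equation}
for large $\gamma$. Here $\sigma^2$ is the noise variance, $w_*$ is the true weight
vector, $\kappa(\Sigma)$ is the condition number of the feature covariance $\Sigma$,
and $C_K\ge1$ depends only on the sub-Gaussian norm $K$. A companion result gives the
risk $\sigma^2/(1-\gamma)$ for $\gamma<1$. They apply both to quantum extreme learning
machines (QELMs) by estimating how $\Sigma$ depends on the circuit.

The probabilistic work behind~\eqref{eq:source} is imported. Following Kuzborskij et
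al.~\cite{Kuz}, the proof in~\cite{Meyer} invokes Vershynin's lower bound on the
smallest singular value of a matrix with independent
columns~\cite[Theorem~5.58]{Ver}. That theorem rests on decoupling and a net of the
sphere, as does the related Gram matrix estimate of Tsigler and Bartlett~\cite{TB}.
The more recent approach of Plan and Vershynin~\cite{PV}, for centred columns, uses
decoupling and a recursion for a moment generating function in each fixed direction,
and must then pass to all directions at once. For $\gamma<1$, the imported result is
the Marchenko--Pastur law of Bai and Zhou~\cite{BZ}. The shortest proof of that law we
know, by Yaskov~\cite{Yaskov}, uses complex resolvents, martingale concentration and
the Stieltjes continuity theorem.

These theorems give more than the risk requires, and this paper does without them.
First, we prove~\eqref{eq:source} with $C_K=K$ by treating one label at a time
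[Theorem~\ref{thm:over}]. A sample is already independent of the span of the others,
so nothing has to be decoupled and no supremum over directions arises. Second, we
obtain the under-parametrized formula from one monotone real equation
[Proposition~\ref{prop:under}]. Third, we prove the QELM estimates for input strength,
reuploads and shot noise in a paragraph or two each [Supplementary
Section~\ref{sec:qelm}].

The ingredients are known. Expressing an inverse trace through distances to subspaces
is the negative second moment identity of Tao and Vu~\cite[Lemma~A.4]{TV}, which Zhu
and Lu~\cite{ZL} have used to study the tails of the ridgeless risk. Linearizing a
squared norm by a Gaussian integral is a standard device, used for sub-Gaussian
vectors by Hsu, Kakade and Zhang~\cite{HKZ}. The trace identity for $\gamma<1$ is the
usual starting point of the resolvent method~\cite{SB,Yaskov}. Our contribution is to
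show that these elementary steps are enough.

\section{Results}

\paragraph{Setting.}
Let $x_1,\dots,x_n$ be independent copies of an input $x$, with $n\ge2$, and let
$\Phi=[\phi(x_1),\dots,\phi(x_n)]\in\mathbb R^{d\times n}$. The labels are
$Y=\Phi^\top w_*+\mathcal E$, where $\mathcal E\sim\mathcal N(0,\sigma^2I_n)$ is
independent of the inputs and $\sigma>0$. Assume that
$\Sigma=\E[\phi(x)\phi(x)^\top]$ is invertible, and put
\[
 z=\Sigma^{-1/2}\phi(x),\qquad Z=[z_1,\dots,z_n]=\Sigma^{-1/2}\Phi,\qquad
 \|w\|_\Sigma^2=w^\top\Sigma w .
\]
Thus $\E[zz^\top]=I$, but $z$ need not be centred. All these objects may depend on $n$.

The minimum-norm least-squares estimator is $\hat w=(\Phi^\top)^+Y$, where $^+$ denotes
the pseudoinverse. Write $\R_X$ for its squared prediction error, averaged over the
test point and the label noise with the training inputs held fixed. The expected risk
is $\E\R_X$.

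\paragraph{Below the interpolation threshold.}
As in~\cite{Meyer}, correlations are measured by
\[
 V:=\sup_{\|A\|\le1}\Var(z^\top Az)\le d\,\lambda_{\max}(\Cov(z\otimes z)).
\]
The inequality holds because $z^\top Az=\langle\operatorname{vec}A,z\otimes z\rangle$
and $\|A\|_{\rm HS}^2\le d\|A\|^2$. The spectral condition
$\lambda_{\max}(\Cov(z\otimes z))=o(d)$ of~\cite{Meyer} therefore implies $V=o(d^2)$.
For $\varepsilon\ge0$, set $T(\varepsilon)=\Tr(ZZ^\top+n\varepsilon I)^{-1}$.

\begin{proposition}[Under-parametrized regime]\label{prop:under}
Suppose that $d/n\to\gamma\in(0,1)$, that $V=o(d^2)$, and that $\Phi$ has rank $d$
almost surely. Then $\R_X=\sigma^2(1+T(0))$ and
\begin{equation}\label{eq:iterated}
 \lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\E T(\varepsilon)=\frac{\gamma}{1-\gamma}.
\end{equation}
Consequently $\liminf_n\E\R_X\ge\sigma^2/(1-\gamma)$, and
$\E\R_X\to\sigma^2/(1-\gamma)$ if and only if
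\begin{equation}\label{eq:inverse}
 \lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\E[T(0)-T(\varepsilon)]=0 .
\end{equation}
Condition~\eqref{eq:inverse} holds if $\frac1n\E\Tr(ZZ^\top/n)^{-1-\alpha}$ stays
bounded for some $\alpha\in(0,1]$.
\end{proposition}

\paragraph{Beyond the interpolation threshold.}
Let $K$ be the sub-Gaussian norm of $z$, or any upper bound for it, so that
\begin{equation}\label{eq:K}
 \E\exp\big(\langle v,z\rangle^2/K^2\big)\le2\qquad\text{for every unit vector }v .
\end{equation}
Jensen's inequality gives $K^2\ge1/\log2>1$. If one starts from the tail bound
$\mathbb P(|\langle v,z\rangle|\ge t)\le2e^{-t^2/K_0^2}$ instead, integrating it
gives~\eqref{eq:K} with $K^2=3K_0^2$.

\begin{theorem}[Over-parametrized regime]\label{thm:over}
Suppose that~\eqref{eq:K} holds, that $\|z\|=\sqrt d$ almost surely, and that $d>K^2n$.
With probability at least $1-2n(2/e)^{n/2}$, the matrix $\Phi$ has rank $n$ and
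\begin{equation}\label{eq:main}
 \R_X\le\sigma^2+\|\Sigma\|\,\|w_*\|^2+\frac{\sigma^2\kappa(\Sigma)}{d/n-K^2}.
\end{equation}
Along a sequence of such models, almost surely~\eqref{eq:main} holds for all large $n$.
If moreover $K$ is fixed, $d/n\to\gamma>K^2$, and for large $n$ the matrices $Z^\top Z$
are almost surely invertible with $\Tr(Z^\top Z)^{-1}$ uniformly integrable, then
\begin{equation}\label{eq:mean}
 \E\R_X\le\sigma^2+\|\Sigma\|\,\|w_*\|^2+(1+o(1))\frac{\sigma^2\kappa(\Sigma)}{\gamma-K^2}.
\end{equation}
\end{theorem}

Since $\gamma-K^2\ge(\sqrt\gamma-K)^2$, this gives~\eqref{eq:source} with $C_K=K$ and
implied constant one.

\paragraph{The role of integrability.}
The first version of~\cite{Meyer} states both results for the expected risk with no
integrability hypothesis. What its arguments establish is the iterated
limit~\eqref{eq:iterated} and the almost sure form of~\eqref{eq:source}, and we obtain
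both under the same assumptions. The statements in expectation are false without a
further hypothesis: Supplementary Section~\ref{sec:example} gives features that meet
all the other conditions and have $\E\R_X\to\infty$ in both regimes.

The December 2026 revision of~\cite{Meyer} adds such hypotheses, and our statements
cover it too. For $\gamma>1$ it assumes an integrable envelope for
$\Tr(Z^\top Z)^{-1}$, which implies uniform integrability. For $\gamma<1$ it makes an
inverse-moment assumption, and by Proposition~\ref{prop:under} any assumption that
yields the conclusion implies~\eqref{eq:inverse}.

\paragraph{Quantum feature maps.}
Both results apply when $\phi$ is the readout of a QELM. The circuit then enters
through $\Sigma$, $K$ and $V$. Propositions~\ref{prop:strength}--\ref{prop:shots}
recover the bounds of~\cite{Meyer} on $\kappa(\Sigma)$ for the three design parameters,
together with the criterion under which shot noise forces $V=o(d^2)$.

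\section{Discussion}

The variance of the estimator is a sum over the $n$ labels. The earlier proof bounds
this sum by $n$ times its worst possible value over all unit noise vectors, and this
step is what creates a singular value problem. Keeping the sum leaves $n$ questions,
each about one random vector and one independent subspace. The price is that we obtain
no comparable bound on the smallest singular value itself.

The short proof also shows where the hypotheses enter. The failure probability does
not involve $K$, so $K$ may grow with $d$ in~\eqref{eq:main}. The condition
$\|z\|=\sqrt d$ is used once, in Pythagoras' theorem. Without it, \eqref{eq:main} holds
on the same event with $\min_j\|z_j\|^2$ in place of $d$, whenever this minimum exceeds
$K^2n$. Finally, for $\Sigma=I$ the proof shows that the variance is at least
$\sigma^2n/d$, so the leading term $\sigma^2/\gamma$ of our bound is exact as
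$\gamma\to\infty$. Like~\cite{Meyer}, we leave open a window above the threshold, here
$1<\gamma\le K^2$.

\section{Methods}

This section contains the complete proofs of Proposition~\ref{prop:under} and
Theorem~\ref{thm:over}. They share only the following decomposition.

\paragraph{Bias and variance.}
Let $\Pi$ be the orthogonal projector onto the column span of $\Phi$, and let
$b_j=(\Phi^\top)^+e_j$ be the estimator fitted to the $j$th standard basis vector. Then
$\hat w-w_*=-(I-\Pi)w_*+\sum_j\mathcal E_jb_j$. Averaging over the noise gives
\begin{equation}\label{eq:bv}
 \R_X=\sigma^2+\E_{\mathcal E}\|\hat w-w_*\|_\Sigma^2
 =\sigma^2+\|(I-\Pi)w_*\|_\Sigma^2+\sigma^2\sum_{j=1}^n\|b_j\|_\Sigma^2 .
\end{equation}
The middle term is at most $\|\Sigma\|\,\|w_*\|^2$.

\paragraph{Under-parametrized regime: proof of Proposition~\ref{prop:under}.}
Here $\Pi=I$ and $\sum_jb_jb_j^\top=(\Phi\Phi^\top)^{-1}$, so~\eqref{eq:bv} reads
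$\R_X=\sigma^2(1+T(0))$.

Fix $\varepsilon>0$, and write $G=(ZZ^\top+n\varepsilon I)^{-1}$ and $T=\Tr G$. Define
$G_j$ in the same way with the column $z_j$ removed, and put $q_j=z_j^\top G_jz_j$ and
$h(t)=t/(1+t)$. The Sherman--Morrison formula $G=G_j-G_jz_jz_j^\top G_j/(1+q_j)$ gives
\[
 z_j^\top Gz_j=h(q_j),\qquad
 0\le\Tr G_j-T=\frac{z_j^\top G_j^2z_j}{1+q_j}\le\|G_j\|\le\frac1{n\varepsilon}.
\]
Given $G_j$, the variable $q_j$ has mean $\Tr G_j$ and variance at most
$V/(n\varepsilon)^2$. Hence $\E|q_j-T|\le(1+\sqrt V)/(n\varepsilon)\to0$. Taking the
trace of $I=G(ZZ^\top+n\varepsilon I)$ gives
\[
 \frac dn=\varepsilon T+\frac1n\sum_jh(q_j).
\]
Let $t_\varepsilon>0$ solve $\varepsilon t+h(t)=\gamma$. Since $h$ is increasing and
$1$-Lipschitz on $[0,\infty)$,
\[
 \varepsilon|T-t_\varepsilon|\le|\varepsilon T+h(T)-\gamma|
 \le\Big|\frac dn-\gamma\Big|+\frac1n\sum_j|q_j-T| ,
\]
so $\E T\to t_\varepsilon$. As $\varepsilon\downarrow0$, the root $t_\varepsilon$
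increases to $h^{-1}(\gamma)=\gamma/(1-\gamma)$. This proves~\eqref{eq:iterated}.

The lower bound follows from $T(0)\ge T(\varepsilon)$. The left side
of~\eqref{eq:inverse} equals $\limsup_n\E T(0)-\gamma/(1-\gamma)$, which gives the
equivalence. For the last claim, sum the inequality
$\mu^{-1}-(\mu+\varepsilon)^{-1}\le\varepsilon^\alpha\mu^{-1-\alpha}$ over the
eigenvalues $\mu$ of $ZZ^\top/n$. \qed

\paragraph{Over-parametrized regime: proof of Theorem~\ref{thm:over}.}
Let $P_j$ be the orthogonal projector onto $\operatorname{span}\{z_i:i\ne j\}$, and put
$r_j=z_j-P_jz_j$, so that $\|r_j\|^2=d-\|P_jz_j\|^2$.

\smallskip
\emph{Step 1: fitting one label.} Suppose that all $r_j$ are nonzero, which means that
$\Phi$ has rank $n$. The vector $u_j=r_j/\|r_j\|^2$ satisfies $Z^\top u_j=e_j$, so
$\Sigma^{-1/2}u_j$ solves $\Phi^\top b=e_j$. The shortest solution is $b_j$, and therefore
\begin{equation}\label{eq:label}
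 \|b_j\|_\Sigma^2\le\|\Sigma\|\,\|\Sigma^{-1/2}u_j\|^2
 \le\kappa(\Sigma)\|u_j\|^2=\frac{\kappa(\Sigma)}{d-\|P_jz_j\|^2}.
\end{equation}

\emph{Step 2: one Gaussian integral.} Condition on the samples other than $z_j$. Let $g$
be a standard Gaussian vector in the range of $P_j$, independent of $z_j$. By the
arithmetic--geometric mean inequality,
\[
 \frac{\langle g,z_j\rangle}{K}\le\frac{\|g\|^2}{4}+\frac{\langle g/\|g\|,z_j\rangle^2}{K^2}.
\]
Now use~\eqref{eq:K}, and note that $g$ has fewer than $n$ coordinates, each with
$\E e^{g_i^2/4}=\sqrt2$:
\[
 \E_{z_j}e^{\|P_jz_j\|^2/(2K^2)}=\E_g\E_{z_j}e^{\langle g,z_j\rangle/K}
 \le2\,\E_ge^{\|g\|^2/4}\le2\cdot2^{n/2}.
\]
Markov's inequality gives $\mathbb P(\|P_jz_j\|^2>K^2n)\le2(2/e)^{n/2}$. Outside an
event of probability at most $2n(2/e)^{n/2}$, we thus have $\|P_jz_j\|^2\le K^2n<d$ for
every $j$. Inserting~\eqref{eq:label} into~\eqref{eq:bv} proves~\eqref{eq:main}.

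\smallskip
The failure probabilities are summable in $n$, so the almost sure claim follows from the
Borel--Cantelli lemma. For~\eqref{eq:mean}, note that $u_j$ lies in the column span of
$Z$. Hence $u_j=Z(Z^\top Z)^{-1}e_j$ and $\sum_j\|u_j\|^2=\Tr(Z^\top Z)^{-1}$. By uniform
integrability, the exceptional event contributes $o(1)$ to the mean of this sum. \qed

\appendix
\section*{Supplementary Material}

Nothing below is used in the proofs above. Section~\ref{sec:example} shows that the
integrability hypotheses cannot be dropped, and Section~\ref{sec:qelm} treats the
quantum estimates.

\section{The Expected Risk Needs an Integrability Hypothesis}\label{sec:example}

Rare, nearly singular training sets can dominate the expected risk.
Mourtada~\cite{Mourtada} studies this obstruction for $d<n$. The following example
exhibits it in both regimes.

\begin{proposition}
For all $n,d\ge2$ with $d\ne n$, there are features with $\Sigma=I$, $\|z\|=\sqrt d$,
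$K^2=24$ and $\lambda_{\max}(\Cov(z\otimes z))<6$, such that $\Phi$ has full rank almost
surely and $\E\R_X\ge2^d\sigma^2$.
\end{proposition}

\begin{proof}
Put $\rho=2^{-n-d}$. Let $a$ be uniform on the spherical cap
$\{a:\|a\|=\sqrt d,\ \|a-(1,\dots,1)\|\le\rho\}$, let $\xi\in\{\pm1\}^d$ be uniform and
independent of $a$, and take $\phi=z=(\xi_ka_k)_{k\le d}$. Symmetry under sign changes
and permutations gives $\Sigma=I$. The law of $z$ has a density on the sphere, so $\Phi$
has full rank almost surely. Since $|a_k|\le2$, Hoeffding's inequality gives the tail
bound with $K_0^2=8$. We have $\|z-\xi\|\le\rho$, so for every $A$,
\[
 |z^\top Az-\xi^\top A\xi|\le2\sqrt d\,\rho\|A\|\le\|A\|_{\rm HS},\qquad
 \Var(\xi^\top A\xi)=\sum_{k<l}(A_{kl}+A_{lk})^2\le2\|A\|_{\rm HS}^2 .
\]
Thus $\lambda_{\max}(\Cov(z\otimes z))\le(1+\sqrt2)^2<6$.

Let $d>n$. With probability $2^{-d}$ the first two samples have the same signs, and then
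$1=\langle b_1,z_1-z_2\rangle\le2\rho\|b_1\|$. By~\eqref{eq:bv},
$\E\R_X\ge\sigma^22^{-d}/(4\rho^2)\ge2^d\sigma^2$.

Let $d<n$. With probability $2^{-n}$ the first two signs agree in every sample. The unit
vector $v=(e_1-e_2)/\sqrt2$ then has $\|Z^\top v\|^2\le n\rho^2$, so
$T(0)\ge1/(n\rho^2)$. Hence $\E\R_X\ge\sigma^22^{-n}/(n\rho^2)\ge2^d\sigma^2$.
\end{proof}

\section{Covariance Estimates for QELMs}\label{sec:qelm}

The statements in this section are due to Meyer et al.~\cite{Meyer}, and we follow the
hypotheses of their revision. A QELM has features
$\phi(x)_k=\langle O_k\rangle_x=\Tr(O_kU(x)\rho_0U(x)^\dagger)$ for $x\in\mathbb R^p$,
where $O_k$ are observables and $\rho_0$ is a state. The circuit $U(x)$ is a product of
fixed unitaries and gates $e^{-ix_\ell H}$ with $H$ Hermitian. The entries of each factor
are finite sums of exponentials, so, as observed in~\cite{Schuld},
$\phi(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x}$ for a finite set
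$\Omega\subset\mathbb R^p$. Put
\[
 \Sigma(s)=\E[\phi(sx)\phi(sx)^\top],\qquad
 \Sigma_\infty=\sum_{\omega\in\Omega}c_\omega c_\omega^\dagger .
\]
In limits over the input strength $s$, the circuit is fixed.

\subsection{Input Strength}

\begin{proposition}\label{prop:strength}
{\rm(i)} If $d\ge2$, $\phi(0)\ne0$ and $\E\|x\|^2<\infty$, then
$\kappa(\Sigma(s))\ge cs^{-2}$ for some $c>0$ and all small $s$.

{\rm(ii)} If $x$ has a density $f$ in the Sobolev space $W^{\nu,1}(\mathbb R^p)$, with
$\nu\in\mathbb N$, then $\|\Sigma(s)-\Sigma_\infty\|=\mathcal O(s^{-\nu})$ as
$s\to\infty$. If also $\Sigma_\infty\succ0$, then
$\kappa(\Sigma(s))=\kappa(\Sigma_\infty)+\mathcal O(s^{-\nu})$.
\end{proposition}

\begin{proof}
(i) The map $\phi$ is bounded and Lipschitz. Thus $\|\Sigma(s)\|\to\|\phi(0)\|^2$, while
a unit vector $v\perp\phi(0)$ has
$v^\top\Sigma(s)v=\E\langle v,\phi(sx)-\phi(0)\rangle^2=\mathcal O(s^2)$.

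(ii) With $\hat f(t)=\int e^{it\cdot x}f(x)\,dx$, we have
$\Sigma(s)-\Sigma_\infty=\sum_{\omega\ne\omega'}\hat f(s(\omega-\omega'))\,c_\omega c_{\omega'}^\dagger$.
The differentiation rule for Fourier transforms gives
$|t_\ell|^\nu|\hat f(t)|\le\|\partial_\ell^\nu f\|_{L^1}$ for each coordinate $\ell$, so
every term is $\mathcal O(s^{-\nu})$. The extreme eigenvalues move by at most the norm
of the difference.
\end{proof}

\subsection{Reuploads}

For a circuit with $L+\Delta L$ encoding layers, split the sum defining $\Sigma_\infty$
as $\Sigma_L+\Sigma_{\Delta L}$, according to whether $\omega$ is already available with
$L$ layers. Both parts are positive semidefinite. Let $E_{\min}$ be the lowest
eigenspace of $\Sigma_L$, let $\Delta\lambda>0$ be the gap to its next distinct
eigenvalue, and set
\[
 \delta=\min_{v\in E_{\min},\,\|v\|=1}v^\dagger\Sigma_{\Delta L}v,\qquad
 \eta=\frac{\Delta\lambda}{\Delta\lambda+\delta+\|\Sigma_{\Delta L}\|}.
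\]

\begin{proposition}\label{prop:reuploads}
We have $\lambda_{\min}(\Sigma_\infty)\ge\lambda_{\min}(\Sigma_L)+\eta\delta$. If
$f\in W^{\nu,1}(\mathbb R^p)$, then, whenever the denominator is positive,
\[
 \kappa(\Sigma(s))\le
 \frac{d\max_k\|O_k\|^2}{\lambda_{\min}(\Sigma_L)+\eta\delta-\mathcal O(s^{-\nu})}.
\]
\end{proposition}

\begin{proof}
Write $B=\Sigma_{\Delta L}$. Split a unit vector as $v=v_0+v_1$ with $v_0\in E_{\min}$
and $v_1\perp E_{\min}$, and put $Q=\|B^{1/2}v\|^2+\Delta\lambda\|v_1\|^2$. Then
$v^\dagger\Sigma_\infty v\ge\lambda_{\min}(\Sigma_L)+Q$. The triangle and
Cauchy--Schwarz inequalities give
\[
 \delta\|v_0\|^2\le\|B^{1/2}v_0\|^2\le\big(\|B^{1/2}v\|+\|B\|^{1/2}\|v_1\|\big)^2
 \le(1+\|B\|/\Delta\lambda)\,Q .
\]
Adding $\delta\|v_1\|^2\le\delta Q/\Delta\lambda$ yields $\delta\le Q/\eta$, which is
the first claim. The second follows from Proposition~\ref{prop:strength}(ii) and
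$\|\Sigma(s)\|\le\Tr\Sigma(s)\le d\max_k\|O_k\|^2$.
\end{proof}

\subsection{Finite Shot Noise}

Let $\hat\phi(x)_k$ be the average of $m_0$ measurements of $O_k$, with all measurements
independent given $x$. Put $\hat\Sigma=\E[\hat\phi\hat\phi^\top]$ and
$\sigma_k^2(x)=\langle O_k^2\rangle_x-\langle O_k\rangle_x^2$. Let $\sigma_{\min}^2$ and
$\sigma_{\max}^2$ be the smallest and largest of the means $\E\sigma_k^2(x)$, and let
$\mathcal C=\max_{k\ne l}|\Cov(\sigma_k^2(x),\sigma_l^2(x))|$.

\begin{proposition}\label{prop:shots}
We have
\[
 \kappa(\hat\Sigma)\le
 \frac{\lambda_{\max}(\Sigma)+\sigma_{\max}^2/m_0}{\lambda_{\min}(\Sigma)+\sigma_{\min}^2/m_0}.
\]
Suppose that, as $d\to\infty$, both $\max_k\|O_k\|$ and $1/\sigma_{\min}^2$ stay bounded,
$\E\|\phi(x)\|^4=\mathcal O(d)$, $\mathcal C\to0$ and $m_0=o(\sqrt d)$. Then
$z=\hat\Sigma^{-1/2}\hat\phi(x)$ satisfies $V=o(d^2)$.
\end{proposition}

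\begin{proof}
Put $\psi=\sqrt{m_0}\,\phi(x)$ and $\zeta=\sqrt{m_0}\,(\hat\phi(x)-\phi(x))$. Given $x$,
the $\zeta_k$ are independent and centred, with variance $\sigma_k^2(x)$ and fourth
moment at most $3(2\|O_k\|)^4$. In particular
$\hat\Sigma=\Sigma+\operatorname{diag}(\E\sigma_k^2(x))/m_0$, which gives the first claim.

For the second, it suffices to take $A$ symmetric with $\|A\|\le1$. The matrix
$M=\hat\Sigma^{-1/2}A\hat\Sigma^{-1/2}/m_0$ has $\|M\|\le1/\sigma_{\min}^2$, and
$z^\top Az=(\psi+\zeta)^\top M(\psi+\zeta)$. This differs from $\zeta^\top M\zeta$ by at
most $\|M\|(\|\psi\|^2+2\|\psi\|\|\zeta\|)$. Since $\E\|\psi\|^4=o(d^2)$ and
$\E\|\zeta\|^4=\mathcal O(d^2)$, the difference has second moment $o(d^2)$ by
Cauchy--Schwarz. Finally,
\begin{align*}
 \Var(\zeta^\top M\zeta\mid x)&=\sum_kM_{kk}^2\Var(\zeta_k^2\mid x)
 +2\sum_{k\ne l}M_{kl}^2\sigma_k^2(x)\sigma_l^2(x)=\mathcal O(d),\\
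 \Var\big(\E[\zeta^\top M\zeta\mid x]\big)&=\Var\Big(\sum_kM_{kk}\sigma_k^2(x)\Big)
 =\mathcal O(d+d^2\mathcal C).
\end{align*}
These bounds are uniform in $A$ and $x$, so the law of total variance gives $V=o(d^2)$.
\end{proof}

\end{document}
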